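# STEP SIZES CANNOT REPLACE MOMENTUM ON ANALYTIC STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a predetermined step-size schedule lets gradient descent match momentum once the objective is very smooth. On quadratics with condition number $\kappa$, both need about $\sqrt\kappa$ iterations. The known lower bounds beyond quadratics use functions with sharp kinks. For the heavy-ball method, such obstructions disappear on uniformly analytic functions, where $O(\sqrt\kappa\log\kappa)$ iterations suffice (Orvieto, 2026). We prove that for gradient descent they persist. There is an absolute constant $\varepsilon>0$ such that every nonnegative schedule needs more than $\kappa^{1/2+\varepsilon}$ iterations to halve the error on this analytic class, even from an initial distance of $\kappa^{-\varepsilon}$. Step sizes and momentum are therefore polynomially separated under uniform bounds on all derivatives. The instability behind the bound is produced by a convex polynomial whose degree does not depend on $\kappa$.

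## 1 INTRODUCTION

Is momentum still needed when the objective has no kinks? On quadratics it is not. *Gradient descent* (GD) with Chebyshev step sizes (Young, 1953) has the same $\sqrt\kappa$ dependence on the condition number as the heavy-ball method (Polyak, 1964).

On general smooth strongly convex functions, both methods lose this rate. No constant tuning of heavy-ball accelerates there (Goujaud et al., 2025). The best predetermined schedule for GD is the Silver schedule of Altschuler & Parrilo (2025), which needs about $\kappa^{0.786}$ iterations (Liu & Ye, 2026; Anonymous, 2026; Jeong & Hong, 2026).

These negative results allow the Hessian to change arbitrarily fast relative to the initial distance. Orvieto (2026) showed that this freedom is essential for heavy-ball. On uniformly analytic functions, and from a bounded initial region, heavy-ball halves the error in $O(\sqrt\kappa\log\kappa)$ iterations. For GD on the same class, the literature leaves the gap

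$$\Omega(\kappa^{0.5})\ \xleftrightarrow{\ \text{analytic}\ }\ O(\kappa^{0.786}).\tag{1.1}$$

In particular, step sizes and momentum could have been equivalent on analytic functions, as they are on quadratics.

### 1.1 Problem Setup

Write $\mu=1/\kappa$. Let $\mathcal A_\kappa$ be the class of functions $f$, on Euclidean spaces of any finite dimension, such that at every point

$$\mu I\preceq\nabla^2f\preceq I,\qquad \|D^jf\|\le j!\quad(j\ge3).$$

The norm is the operator norm of a multilinear form. These functions are real-analytic. We denote the minimizer by $x^\star$ and the minimum by $f_\star$. A schedule $\eta_1,\dots,\eta_N\ge0$ is fixed in advance and may depend on $\kappa$ and $N$. GD is the iteration

$$x_t=x_{t-1}-\eta_t\nabla f(x_{t-1}).$$

We use the partial sums and partial products

$$s_t=\sum_{i\le t}\eta_i,\qquad p_{i,t}(\lambda)=\prod_{i<l\le t}(1-\eta_l\lambda).$$

The letters $C,c>0$ denote absolute constants that may change between occurrences.

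### 1.2 Our Contributions

Our theorem says that a schedule which is nearly optimal on quadratics is unstable on an analytic function.

**Theorem 1.1** (Instability of nearly optimal schedules)**.** *There are absolute constants $\varepsilon>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $N\le\kappa^{1/2+\varepsilon}$. Suppose that a nonnegative schedule satisfies $p_{0,N}(\lambda)^2\le1/2$ for all $\lambda\in[\mu,1]$. Then there are $f\in\mathcal A_\kappa$ and $x_0$ such that*

$$\|x_0-x^\star\|\le\kappa^{-\varepsilon},\qquad \|x_N-x^\star\|\ge\kappa^{\varepsilon},\qquad f(x_N)\ge f(x_0).\tag{1.2}$$

A schedule that violates the hypothesis on $p_{0,N}$ already fails on a quadratic. This gives a complexity bound.

**Corollary 1.2** (Iteration complexity lower bound)**.** *Let $\kappa\ge\kappa_0$. Suppose that a nonnegative schedule of length $N$ halves $f-f_\star$ for every $f\in\mathcal A_\kappa$ and every $x_0$ within distance $\kappa^{-\varepsilon}$ of $x^\star$. Then $N>\kappa^{1/2+\varepsilon}$. The same holds for the squared distance to $x^\star$.*

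For comparison, Orvieto (2026, Result 2, with $L=\rho_f=B=1$) gives one constant tuning of heavy-ball such that, for every $f\in\mathcal A_\kappa$ with $f(x_0)-f_\star\le1$,

$$f(x_k)-f_\star\le\frac85\Big(1-\frac{17}{160\sqrt\kappa\,(1+\log\kappa)}\Big)^k\,(f(x_0)-f_\star).$$

Thus one constant momentum parameter is polynomially more powerful on $\mathcal A_\kappa$ than an entire schedule of step sizes. The theorem also excludes the $N^{-2}$ rate of Nesterov (1983) for convex analytic functions.

**Corollary 1.3** (Convex rate)**.** *For all large $N$ and every nonnegative schedule of length $N$, there are a convex 1-smooth $f$ with $\|D^jf\|\le j!$ for all $j\ge3$, and a point $x_0$ with $\|x_0-x^\star\|\le1$, such that*

$$f(x_N)-f_\star\ge\tfrac14N^{-2/(1+2\varepsilon)}.$$

Our $\varepsilon$ is very small, and we do not compute it. We show that the lower exponent in (1.1) is not the true one, but we do not identify the true one.

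### 1.3 Related Work

Ma & Chen (2026) proved the first lower bound separating horizon-dependent schedules from Nesterov's method. They selected long steps, called *checkpoints*, at which the trajectory enters a new coordinate. Jung et al. (2026) realized checkpoints by a chain of Huber functions. Ye & Liu (2026) reached the Silver exponent, using links whose derivative in the output coordinate vanishes above a threshold. Liu & Ye (2026) and Anonymous (2026) treated strong convexity. Jeong & Hong (2026) removed the remaining subpolynomial factors and allowed negative steps.

We borrow several ideas from these works. Our links in Appx. B.1 combine the Huber chain with the threshold property. Counting steps above a threshold and averaging over thresholds also appear in Jeong & Hong (2026). Our starting point is the serial construction of Anonymous (2026), which holds each block of coordinates fixed until its part of the schedule begins.

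In all these constructions, a component exerts exactly zero net force on an open set while it waits. No nontrivial analytic component can do so. Moreover, on a ball of radius $\kappa^{-\delta}$, a function in $\mathcal A_\kappa$ is a polynomial of degree $O(1/\delta)$ up to a small error. We therefore build the waiting and releasing mechanism from convex polynomials of bounded degree. Our circuits of integrators resemble the differential analyzer of Shannon (1941).

Agarwal et al. (2021) give negative results beyond quadratics for the fractal Chebyshev schedule. Random and adaptive steps, which can beat the Silver exponent (Divilkovskiy, 2026), are outside our model.

## 2 PROOFS OF MAIN RESULTS

We reduce Thm. 1.1 to two propositions. From now on we assume its hypotheses and delete all zero steps. We always take $\varepsilon$ sufficiently small and then $\kappa$ sufficiently large.

### 2.1 Counting Steps

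For a stretch of consecutive steps and a scale $\tau>0$, put

$$\nu(\tau)=\sum_t\min\{1,\eta_t/\tau\},\qquad\Lambda(\tau)=\sum_t\log(1+\eta_t/\tau).$$

**Lemma 2.1.** *There is an absolute constant $C_0$ for which the following hold.*

*(a) The whole schedule satisfies $s_N\ge\kappa/4$. For $\tau\le\kappa$, it satisfies $\Lambda(\tau)\le4N/\sqrt\tau$ and $\nu(\tau)\le6N/\sqrt\tau$.*

*(b) Every stretch satisfies $\Lambda(\tau/K)\ge\Lambda(\tau)+\frac12\nu(\tau)\log K$ for $K\ge1$.*

*(c) Let $p$ be the product over a stretch. Every measurable subset of $[1/\tau,2/\tau]$ with at least half its length contains a point $\lambda$ with $\log|p(\lambda)|\ge\Lambda(\tau)-C_0\nu(\tau)$.*

*Proof.* (a) If $s_N<\kappa/4$, then $p_{0,N}(\mu)>3/4$, which is excluded. Chebyshev's extremal inequality gives, for $\lambda\ge\mu$,

$$p_{0,N}(-\lambda)\le\exp\Big(2N\sqrt{(\lambda+\mu)/(1-\mu)}\Big)\le e^{4N\sqrt\lambda}.$$

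Take $\lambda=1/\tau$ and use $\nu\le\Lambda/\log2$.

(b) Concavity gives $\log\frac{1+Ky}{1+y}\ge\frac y{1+y}\log K$.

(c) We have $\int_1^2\log_+\frac{1+y}{|1-uy|}\,du\le C\min\{1,y\}$. Indeed, the integrand is $O(y)$ for $y\le1/4$ and at most $\log_+(5/|u-1/y|)$ otherwise. Sum over $y=\eta_t/\tau$ and average. □

### 2.2 Escape and Completion

A **system** consists of weights $w_j>0$, an initial point $z_0$, and a convex polynomial $U(z)$ with $U(0)=0$ and $\nabla U(0)=0$. Its physical coordinates are $x^{(j)}=\sqrt{w_j}\,z^{(j)}$. GD on $U+\frac\mu2\|x\|^2$ reads

$$z^{(j)}_t=(1-\eta_t\mu)z^{(j)}_{t-1}-\eta_t\,\partial_jU(z_{t-1})/w_j.$$

We call $\partial_jU/w_j$ the *force* on coordinate $j$. The *height* of a polynomial is the sum of the absolute values of its coefficients.

A system **escapes** with parameters $(E,A,d)$ if there are $\Theta\in[\kappa^\varepsilon,\kappa^{A\varepsilon}]$ and a time $t_e\le N$ such that:

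- **(E1)** $U$ has degree at most $d$ and at most $\kappa^\varepsilon$ variables. The weights lie in $[\kappa^{-A\varepsilon},\kappa^{A\varepsilon}]$, and every force has height at most $\Theta/\kappa$.
- **(E2)** $\|x_0\|\le\kappa^{-2\varepsilon}$ and $U(z_0)\le\Theta/\kappa$. All coordinates of $z_t$ lie in $[-1,1]$ for $t\le t_e$.
- **(E3)** Some coordinate $z$ of weight at least $\Theta^E$ has $|z_0|\le1/(2\Theta)$ and $|z_{t_e}|\ge1/\Theta$.

**Proposition 2.2** (Polynomial escape)**.** *For every $E\ge1$ there are $A,d$, independent of $\varepsilon$, $\kappa$, and the schedule, such that some system escapes with parameters $(E,A,d)$.*

After an escape the amplitude is large. At that scale, Gaussian smoothing changes a piecewise linear chain by a negligible amount. Such a chain can then carry the error to the last iterate.

**Proposition 2.3** (Analytic completion)**.** *There is an absolute $E$ with the following property. Fix $A,d$, and let $\varepsilon$ be small enough in terms of them. If some system escapes with parameters $(E,A,d)$, then (1.2) holds for some $f\in\mathcal A_\kappa$ and some $x_0$.*

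We prove Prop. 2.2 in Secs. 3 and 4, with supporting lemmas in Appcs. A–C. We prove Prop. 2.3 in Appx. D.

*Proof of Thm. 1.1.* Take $E$ from Prop. 2.3, then $A,d$ from Prop. 2.2, and finally $\varepsilon$. □

*Proof of Cors. 1.2 and 1.3.* The quadratics $\lambda x^2/2$ with $\lambda\in[\mu,1]$ belong to $\mathcal A_\kappa$. A schedule as in Cor. 1.2 therefore has $p_{0,N}^2\le1/2$ on $[\mu,1]$, and (1.2) excludes $N\le\kappa^{1/2+\varepsilon}$.

For Cor. 1.3, take $\kappa=N^{2/(1+2\varepsilon)}$. Either a quadratic started at $1$ or the instance in Thm. 1.1 has $\|x_N-x^\star\|^2\ge1/2$. Strong convexity gives the claim. □

## 3 SELECTING NESTED WINDOWS

A polynomial component that acts at time scale $\tau$ can be controlled only for a limited time afterwards. We therefore follow nested, shrinking parts of the schedule. Each component then needs to be controlled only until the end of its own part.

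### 3.1 Two Sources of Gain

Fix a large absolute integer $K$. Set $\tau_j=\kappa^{1-\varepsilon}K^{-j}$ and $H=\lceil\varepsilon\log_K\kappa\rceil$. We call the numbers $s_0,\dots,s_N$ *points*.

A **cell** of level $j$ is an interval $[k\tau_j,(k+1)\tau_j)$, with $k$ an integer, that contains a point. A **window** of level $j$ consists of all points of such a cell from some point onwards. Its *steps* are those between its first and last points. A *subwindow* is a window of the same or a larger level contained in it. *Depth* means a difference of levels.

If a set of consecutive points meets $n$ cells of level $j$, then its steps satisfy

$$(n-2)/2\le\nu(\tau_j)\le2n.\tag{3.1}$$

For the upper bound, each cell contributes at most one through its interior steps and one through the step leaving it. For the lower bound, passing from a cell to the next cell but one covers a distance of at least $\tau_j$.

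Suppose that a window meets $n$ cells of level $j$ and $n'$ cells of level $j+1$. It **dies** at level $j$ with *count* $n$ if $n'<4n$. It is **thin** there if $n'<K^{0.58}n$.

**Lemma 3.1.** *Let $n\ge6$, and consider the steps of the window.*

*(a) If it dies, every measurable subset of $[1/\tau_{j+1},2/\tau_{j+1}]$ with at least half its length contains $\lambda$ with $\prod_t|1-\eta_t\lambda|\ge e^n$.*

*(b) If it is thin, some $\tau\in[\tau_{j+1},\tau_j]$ satisfies*

$$\prod_{\eta_t\ge\tau}\frac{\eta_t}\tau\prod_{\eta_t<\tau}e^{-\eta_t/\tau}\ge e^{n/4}.$$

*Proof.* (a) By (3.1) and Lem. 2.1(b), we have $\Lambda(\tau_{j+1})\ge\frac n6\log K$ and $\nu(\tau_{j+1})\le8n$. Apply Lem. 2.1(c), with $K$ large.

(b) Rescale so that $\tau_j=1$. Put $\psi(y)=\log y$ for $y\ge1$ and $\psi(y)=-y$ for $y<1$. We claim that

$$\int_{1/K}^1\psi(\eta/\tau)\tau^{-2/5}d\tau\ge\tfrac52\min\{1,\eta\}-CK^{-3/5}(\log K)\min\{1,K\eta\}.$$

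For $\eta<1/K$, the integral equals $\frac52\eta(1-K^{2/5})$. For $1/K\le\eta\le1$, the integral over $(0,1)$ equals $\frac5{18}\eta^{3/5}+\frac52\eta$, and the part over $(0,1/K)$ is at most $CK^{-3/5}\log K$. For $\eta>1$, compare with $\eta=1$.

Summing over the steps and using (3.1) gives at least $n/2$ for large $K$. The weight $\tau^{-2/5}$ has total mass below $5/3$, so some $\tau$ works. □

A linear mode can collect the gain in (a), for a window of any size. The gain in (b) requires a nonlinear chain, whose degree grows with the range of scales. We will use (b) only over a bounded range.

### 3.2 A Path with Many Gains

A **move of size $\ell$** goes from a window $I$ to a subwindow $J$ at depth at most $\ell$. We require that the points of $I$ which lie in the cell of $J$, but precede $J$, meet at least $3\ell^2$ cells at depth $2\ell$ below $I$.

Fix a large constant $r_0$, and put $r_{i+1}=r_i^{40}$. We distinguish two kinds of move.

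- A *plain move* has cost $\ell^{30}$.
- A *gain move* has credit $\ell$. Here $J$ has depth exactly $\ell$. Some subwindow of $I$ before the cell of $J$ must die at depth less than $\ell$ below $I$, with count at least $\ell^{100}$. If $\ell=2r_1$, that subwindow may instead be thin.

A window is **$r$-rich** if it meets at least $2^r$ cells at depth $r$. It is *doubly $r$-rich* if it meets at least $2^{r+1}$. In that case, *trimming* it removes the first $2^r$ of these cells and leaves an $r$-rich window. We use the following pigeonhole fact.

> **(F)** Suppose that a window meets $n$ cells at some level, and at least $4^rn$ cells $r$ levels lower. Then at least $nK^{-r}$ of its $n$ pieces are doubly $r$-rich.

Indeed, the other pieces account for fewer than $2^{r+1}n$ cells, and each piece accounts for at most $K^r$.

Fix a bottom level, at least as large as the level of every window that we visit. Let $\mathsf{ent}(I)\ge0$ be the base-$K$ logarithm of the number of bottom cells that $I$ meets.

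**Lemma 3.2** (Descent)**.** *Let $I$ be $r_i$-rich. Suppose that no subwindow dies with count at least $2^{r_i}$ at depth less than $3r_{i+1}$ below $I$. Then a sequence of moves, with sizes in $[r_0,2r_{i+1}]$, leads to an $r_i$-rich window $J$ at some depth $\ell'\in[r_{i+1},2r_{i+1}]$, and*

$$\mathsf{ent}(I)-\mathsf{ent}(J)+\text{total credit}\ge0.55\,\ell',\qquad\text{total cost}\le r_1^{30}\,\ell'.$$

*Proof.* We induct on $i$, with the stronger constants

$$q_i=0.57-\sum_{1\le l\le i}1/r_l,\qquad c_i=r_1^{29}+\sum_{1\le l\le i}1/r_l$$

in place of $0.55$ and $r_1^{30}$. Write $r=r_i$ and $\ell=r_{i+1}$, and measure all depths from $I$.

Since nothing dies, the counts of $I$ grow by a factor of at least four per level between depths $r$ and $3\ell$. By (F), there are two $r$-rich pieces at depth $a=(1+\lceil\log_4K\rceil)r$. Call them $I'$ and $I''$, with $I'$ first. Their counts grow in the same way from depth $a+r$. By (F), $I''$ has a doubly $r$-rich piece at depth $2\ell$. Let $J''$ be its trimming.

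*Base case $i=0$.* Suppose that $I'$ is thin at some depth in $[a+r,2\ell)$. Then $I\to J''$ is a gain move of size $2\ell$, and we are done.

Otherwise, (F) gives at least $K^{0.58(\ell-a-r)-r}\ge K^{0.57\ell}$ doubly $r$-rich pieces of $I'$ at depth $\ell$. Trim the one that meets the fewest bottom cells. A plain move of size $\ell$ reaches it and lowers $\mathsf{ent}$ by at least $0.57\ell$.

*Inductive step.* Suppose that a subwindow of $I'$ dies at depth less than $2\ell$, with count at least $2^{r_{i-1}}$. This count exceeds $(2\ell)^{100}$, so again $I\to J''$ is a gain move.

Otherwise, (F) gives a doubly $r_{i-1}$-rich piece of $I'$ at depth $a+r$. Reach its trimming by a plain move of size $a+r$. Then apply the inductive hypothesis repeatedly until the depth $\ell'$ first reaches $\ell$. Its assumptions hold by our case distinction.

The last window has $\ell'<\ell+2r$ and is $r_{i-1}$-rich. Its counts continue to grow by a factor of four, so it is also $r$-rich. The first move affects the two estimates by at most $(a+r)/\ell$ and $(a+r)^{30}/\ell$ per level. Both quantities are below $1/r$ when $r_0$ is large. □

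## 4 COUPLING POLYNOMIAL STAGES INTO THE HARD FUNCTION

### 4.1 Ports and Triggers

For a window $I$, let $|I|$ be the length of its cell. Let $t^-$ be the index of the first point in that cell. Define the *envelope*

$$\omega_t=\omega^I_t=\prod_{t<i\le t^-}(1+\eta_i/|I|)^{-1}.$$

It is nondecreasing and equals one from $t^-$ onwards. Up to the end of $I$, telescoping gives

$$\sum_{i\le t}\eta_i\omega_{i-1}\le2|I|\,\omega_t.\tag{4.1}$$

In a gradient system, a coordinate that drives a later stage also feels that stage's reaction. The next definition records how much reaction it tolerates.

Fix a time $t_e$ no later than the end of $I$, a coordinate $z$ of weight $w$, and $0<\gamma\le w$. A *perturbation* is a real sequence $\theta$ with

$$\|\theta\|:=\sum_{t\le t_e}\eta_t|\theta_t|\le1.$$

It adds $-\eta_t(\gamma/w)\theta_tz_{t-1}$ to the update of $z$. We call $z$ a **port** for $I$, of **capacity** $\gamma$, if the following hold for all perturbations and all $t\le t_e$.

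- **(P1)** All coordinates lie in $[-1,1]$, and $|z_t|\le\omega_t$.
- **(P2)** $|z_t(\theta)-z_t(\theta')|\le\|\theta-\theta'\|$.

By causality, both properties may be applied to perturbations truncated at time $t$. Write $\bar z$ for the unperturbed values. A port is a **trigger** if $t_e$ is the end of $I$ and $\bar z_t\ge1/3$ at all points of $I$.

An *extension* adds new coordinates with initial value zero. It also adds to $U$ a convex polynomial in these coordinates and the current port. It is *tame* if:

- it adds $\kappa^{o(1)}$ coordinates;
- its degree is bounded in terms of $r_0$;
- it adds to each force a polynomial of height at most $\kappa^{o(1)}/|I|$.

In the next three lemmas,

$$r_0\le\ell\le(\log\log\kappa)^{4000},\qquad\sigma=e^{-\ell^5},\qquad m=\ell^2.$$

Let $r_*$ be the first $r_i$ that is at least $(\log\log\kappa)^2$.

**Lemma 4.1** (Initial trigger; Appx. C)**.** *For every $E\ge1$ there is $C_E$, independent of $r_0$, such that one of the following holds, with $\Theta_0=K^{C_EH}$.*

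*(a) A quadratic system escapes with parameters $(E,C_E,2)$.*

*(b) A quadratic system with $O(\log\kappa)$ coordinates has a trigger for an $r_*$-rich window of level at most $H$. Its weights and capacity lie in $[1/\Theta_0,1]$, its forces have height at most $\Theta_0/\kappa$, and $\|x_0\|\le\kappa^{-2\varepsilon}$.*

**Lemma 4.2** (Switches; Appx. A)**.** *Let $z$ be a port for $I$ of capacity $\gamma$, and put $h_t=\eta_t\bar z_{t-1}^4/(2|I|)$. A tame extension, with new weights in $[\gamma e^{-\ell^{30}},\gamma]$, provides either of the following ports for $I$, of capacity $\gamma e^{-\ell^{30}}$.*

*(a) A port $y$ with $|\bar y_t-\frac12\sum_{i\le t}h_i|\le\sigma$.*

*(b) A port $Z$ associated with any indices $t^-\le t_0<\dots<t_m\le t_e$ that satisfy $\sum_{t_{l-1}<i\le t_l}h_i\ge2\sigma$ for every $l$. It has these properties:*

1. *Under every perturbation, $|Z_t|\le(\omega_t/3)^{2^{m-2}}$ for $t\le t_0$.*
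2. *We have $|\bar Z_t-\frac12|\le\sqrt\sigma$ whenever $\sum_{t_m<i\le t}h_i\ge\sigma$.*
3. *If $t_m<t_e$ and $h_{t_m+1}\ge\sigma$, then $|\bar Z_t|\le\sqrt\sigma$ for $t\le t_m$.*

**Lemma 4.3** (Amplifiers; Appx. B)**.** *Let $z$ be a trigger for $I$ of capacity $\gamma$. Suppose that a subwindow $I_1$ dies at a level $j$ less than $\ell$ below $I$, with count $n\ge\ell^{100}$. If $\ell=2r_1$, it may instead be thin.*

*Fix $\gamma'\in[\gamma,\gamma e^{n/10}]$ and a time $t_e$ between the ends of $I_1$ and $I$. A tame extension, with new weights in $[\gamma e^{-\ell^{30}},\gamma'/\sigma]$, has a port $y$ for $I$ of capacity $\gamma'$. There is $t'\le t_e$ with $\eta_{t'}\ge\tau_{j+1}$ such that*

$$|\bar y_t|\ge e^{-\ell^4}\quad\text{whenever }t\le t_e\text{ and }0\le s_t-s_{t'}\le e^{-\ell^4}|I|.$$

### 4.2 Serial Assembly and Total Gain

**Lemma 4.4** (Realizing a move)**.** *Given a trigger for $I$ and a move of size $\ell$ to $J$, a tame extension provides a trigger for $J$. A plain move multiplies the capacity by $e^{-\ell^{30}}$. A gain move can multiply it by any prescribed factor in $[1,e^{\ell^{40}}]$. All new weights are within a factor $\kappa^{o(1)}$ of the old capacity.*

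*Proof.* Let $t_e$ be the end of $J$. By the definition of a move, we can choose points of $I$ with indices $t_{-1}<t_0<\dots<t_{m+1}$ that lie in the cell of $J$, precede $J$, and are pairwise at least $K^{-2\ell}|I|$ apart.

For a plain move, apply Lem. 4.2(b) to $t_0,\dots,t_m$. Its separation hypothesis holds because $\bar z\ge1/3$ on $I$.

For a gain move, first apply Lem. 4.3. Steps inside the cell of $J$ are shorter than $\tau_{j+1}$, so $t'\le t_{-1}$. Next, Lem. 4.2(a) gives a port whose unperturbed value is at least $e^{-6\ell^4}$ from $t_0$ onwards. Hence the separation hypothesis holds again, and we apply Lem. 4.2(b). Choose $\gamma'$ to offset these two losses and obtain the prescribed factor.

In both cases $\bar Z\ge1/3$ on $J$. Bernoulli's inequality gives $\omega^J_t\ge(\omega^I_t/e)^{K^\ell}$, and $2^{m-2}\ge K^\ell$. Therefore $|Z_t|\le\omega^J_t$ for $t\le t_0$. Afterwards $\omega_t^J=1$. Thus $Z$ is a trigger for $J$. □

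*Proof of Prop. 2.2.* We may assume alternative (b) of Lem. 4.1. Let its window $I$ have level $j\le H$. Take $j+101H$ as the bottom level, and put $\Theta=\Theta_0K^{110H}$. Lem. 2.1(a) and (3.1) give

$$\mathsf{ent}(I)\le H+\tfrac12(H+j+101H)+C\le53H.$$

Apply Lem. 3.2 repeatedly with $r_i=r_*$, until the total depth first reaches $100H$ or its hypothesis fails. Realize each move by Lem. 4.4. Let each gain move of size $\ell$ multiply the capacity by $\exp(r_1^{31}\ell)$.

Throughout this process, the logarithms of all weights and capacities are $O(H)$ in absolute value. The implied constant depends only on $E$ and $r_0$. Tameness then gives (E1).

*If the depth reaches $100H$,* the total credit is at least $55H-53H=2H$. The logarithm of the final capacity is at least

$$-\log\Theta_0-101Hr_1^{30}+2Hr_1^{31}\ \ge\ E\log\Theta,$$

provided $r_0$ is large in terms of $E$. The final trigger gives (E3).

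*If the hypothesis fails,* some subwindow dies with count $n\ge2^{r_*}$, which exceeds every fixed power of $\log\kappa$. Apply Lem. 4.3 with $\ell=3r_*^{40}$ and $\gamma'=\max\{\gamma,\Theta^E\}$. Its output gives (E3) at time $t'$, and (E1) remains valid.

In both cases, (P1) bounds all coordinates. Only the $O(\log\kappa)$ original coordinates start away from zero, and their weights are at most one. Convexity gives

$$U(z_0)\le\langle\nabla U(z_0),z_0\rangle\le\frac\Theta\kappa\sum_jw_j|z_0^{(j)}|\le\frac\Theta\kappa.$$

This proves (E2). □

## 5 CONCLUSION

Uniform analyticity restores the accelerated rate of heavy-ball up to a logarithm. We have shown that it cannot do the same for GD with a predetermined nonnegative schedule. The obstruction is therefore not an artifact of kinks: convex polynomials of bounded degree already destabilize every schedule that is nearly optimal on quadratics.

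The exact exponent in (1.1) remains open. So do the smallest degree that causes this instability, and the cases of negative, random, or adaptive steps.

## A PULSES AND SWITCHES

Given steps $h_t\ge0$, a **circuit** with $g$ gates is a list of polynomials $P_1,\dots,P_g$. Each $P_j$ depends only on the first $j-1$ signals. The signals are

$$y^{(j)}_t=\sum_{i\le t}h_iP_j(y_{i-1}).$$

We first design a circuit that locates a prescribed time. We then realize any circuit inside a convex gradient system.

### A.1 A pulse at a prescribed time

**Lemma A.1.** *Let $h_1,\dots,h_n\ge0$ have sum at most one, and put $h_{n+1}=1$. Fix $0\le t\le n$ and $0<\sigma\le1/2$. There are a circuit with at most $C\log^2(1/\sigma)$ gates and a polynomial $F$ in its signals with the following properties.*

- *All degrees are bounded by an absolute constant. All heights and signals are bounded by $\sigma^{-C}$.*
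- *The numbers $\pi_i=h_{i+1}F_i$, for $0\le i\le n$, form a probability vector.*
- *The indices at $h$-distance at least $\sigma$ from $t$ have total mass at most $\sigma$.*
- *If $h_{t+1}\ge\sigma$, then $\pi_t\ge1-\sigma$.*

*Proof.* Delete zero steps. Label index $i$ by its position $x=\sum_{l\le i}h_l-\sum_{l\le t}h_l$, which one gate provides. Write $\int_SG=\sum h_{i+1}G_i$, summed over indices with position in $S$. The last index $n+1$ has weight zero.

We sharpen a right cutoff $R$ and a left cutoff $L$ in turn. Set $\beta=1/200$. At scale $\varsigma$, we maintain a nonincreasing $R$ with $R(0)=1$ and

$$\begin{gathered}0\le R\le A_1,\qquad R(x)\ge\tfrac12\quad(x\le\beta\varsigma),\\ R(x)\le\frac\varsigma{4x}\quad(x\ge\varsigma),\qquad\int_{x\ge\varsigma}R\le\varsigma.\end{gathered}\tag{A.1}$$

Initially $\varsigma=3$ and $R=1$.

**Step 1: fixed polynomials.** Put $\zeta=\beta^2/512$. Choose a squared polynomial $Q_0$ that is at most $1$ on $[0,1]$, at least $1/2$ on $[0,\beta/2]$, and at most $\zeta\beta^2$ on $[\beta,1]$. For $y_*\in[\beta,1]$, let

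$$Q(y)=Q_0(y)(1-y/y_*)^2.$$

Then $Q\le1$ on $[0,1]$, $Q\ge1/8$ on $[0,\beta/2]$, and $Q\le\zeta$ on $[\beta,1]$. Choose an integer $k\ge2\deg Q+8$ such that $(4y)^3(8y)^{-k}Q(y)\le\zeta$ for all $y\ge1$ and all $y_*$. Set

$$A_1=1+\frac{128k}\beta\sup_{y<0,\;y_*}Q(y)\min\{1,8k/|y|\}^{(k-2)/2}.$$

Finally, Weierstrass approximation gives a polynomial $P$, divisible by $z^{2k}$, with

$$0\le P\le1\text{ on }[0,A_1],\qquad P\ge\tfrac12\text{ on }[\tfrac12,A_1],\qquad P(z)\le z^{2k}\text{ on }[0,\tfrac14].$$

**Step 2: the left cutoff.** Given (A.1), put $w=P(R)$ and start with $L=1$. While $a:=\int_{x<0}wL^2$ exceeds $4k\varsigma$, replace $L$ by the signal

$$L_{\rm new}(x)=a^{-1}\int_{<x}wL^2.$$

Every such $L$ is nonnegative and nondecreasing, with $L(0)=1$. The bound $L(x)\le1+x/(k\varsigma)$ for $x\ge0$ is preserved, because with (A.1) it implies $wL^2\le4$ there.

Say that $L$ has *rate* $\alpha$ if $L_{i+1}\ge(1+\alpha h_{i+1}w_i)L_i$ at all negative positions. The first replacement has rate one. If $L$ has rate $\alpha$, telescoping gives $\int_{<x}wL^2\le L(x)^2/(2\alpha)$ for $x\le0$. Thus $a\le1/(2\alpha)$, and the next replacement has rate $2\alpha$.

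The loop therefore ends after $C\log(6/\varsigma)$ gates. Since $w\ge1/2$ at negative positions, it ends with

$$\int_{x<0}wL^2\le4k\varsigma,\qquad L(x)^2\le8k\varsigma/|x|\quad(x<0).\tag{A.2}$$

**Step 3: the right cutoff.** Let $y_*\varsigma$ be the last position in $[\beta\varsigma,\varsigma)$. If there is none, take $y_*=1$. The zero of $Q$ removes the possibly long step leaving this position. Define

$$G=wL^kQ(x/\varsigma),\qquad S=\int_{x\ge0}G,\qquad R'(x)=S^{-1}\int_{\ge x}G.$$

This is a constant minus one new signal. We verify (A.1) for $R'$ at scale $\beta\varsigma$.

Since $G\ge1/16$ on $[0,\beta\varsigma/2]$, we have $S\ge\beta\varsigma/32$. Together with (A.2), this gives $R'\le A_1$. Since $G\le3$ on $[0,\varsigma]$, we have $1-R'(x)\le96\beta<1/2$ for $x\le\beta^2\varsigma$.

For $x\ge\varsigma$, the choice of $k$ gives $G\le\zeta R^3$. Hence

$$R'(x)\le\zeta R(x)^2\varsigma/S\le\beta R(x)/16.$$

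On $[\beta\varsigma,\varsigma)$, we have $G\le3\zeta$, and $G$ vanishes at the last position. The other positions there have total weight at most $\varsigma$. Thus $R'\le\beta/4$ on this interval.

At its last position, $R'$ equals its value at the next position $x^+\ge\varsigma$, if there is one. That value is at most $\beta\varsigma/(64x^+)$, while the weight is at most $x^+$. These estimates give $R'(x)\le\beta\varsigma/(4x)$ for $x\ge\beta\varsigma$, and $\int_{x\ge\beta\varsigma}R'\le\beta\varsigma$.

**Step 4: the pulse.** Continue until $\varsigma$ first falls below $c\sigma^2$, and perform Step 2 once more. The function $wL^4$ has total mass at least $\frac12\max\{\beta\varsigma,h_{t+1}\}$. By (A.1) and (A.2), its mass is at most $4k\varsigma$ on $x<0$ and at most $C\varsigma^2/\sigma$ on $|x|\ge\sigma$. Normalize it to obtain $F$.

There are $O(\log(1/\sigma))$ scales. Every normalizing factor is at most $C/\varsigma$, which gives the bounds on heights and signals. □

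### A.2 Realizing a circuit

Rescale time so that $2|I|=1$. Then (4.1) reads $\sum_{i\le t}\eta_i\omega_{i-1}\le\omega_t$, and the rescaled $\mu$ is at most $2\kappa^{-\varepsilon}$.

Let $d_0$ be an absolute even bound on the degrees of our circuits. Put

$$\mathsf{cvx}(v)=\|v\|^4+\|v\|^{d_0+6}.$$

**Lemma A.2.** *Let $z$ be a port of capacity $\gamma$, and put $h_t=\eta_t\bar z_{t-1}^4$. Consider a circuit with $g$ gates and heights at most $M\ge g+2$, whose signals $\hat y^{(j)}$ are bounded by $1/2$. Assume $|\hat y^{(g)}_t|\le\omega_t/2$. Let $\delta=M^{-Cg}$ with $C$ sufficiently large, and assume $\mu\le\delta$.*

*Then an extension with coordinates $y^{(j)}$ of weights $w_j=\delta^{4j}\gamma$ makes $y^{(g)}$ a port of capacity $\delta w_g$. Under every perturbation,*

$$|y^{(j)}_t-\hat y^{(j)}_t|\le\sqrt\delta\,\omega_t.$$

*Proof.* Write $y^{(0)}=z$, $w_0=\gamma$, and $v_j=(y^{(0)},\dots,y^{(j)})$. Add the polynomial

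$$V=\sum_{j=0}^g\delta w_j\,\mathsf{cvx}(v_j)-\sum_{j=1}^gw_j\,y^{(j)}z^4P_j.$$

**Convexity.** Let $\phi(v)=\|v\|^2+\|v\|^{d_0+4}$, so that $\nabla^2\mathsf{cvx}\succeq\phi I$. For $G(v)=z^4P_j$ and a scalar $y$, both $\|\nabla G(v)\|$ and $|y|\,\|\nabla^2G(v)\|$ are at most $CM\sqrt{\phi(v)\phi(v,y)}$. Since $\delta M$ is small, the arithmetic-geometric mean inequality shows that

$$\tfrac12\delta^{-3}\mathsf{cvx}(v)+\tfrac12\delta\,\mathsf{cvx}(v,y)-yG(v)$$

has a positive semidefinite Hessian. Multiply by $w_j$ and sum over $j$. What remains of $V$ is convex.

**Forces.** For $j\ge1$, we have $\partial_jV/w_j=-z^4P_j+e_j$. Also $\partial_zV/\gamma=e_0$. Every $e_j$ has height at most $\delta M^C$ and only monomials of degree at least three. Since $e_0$ is divisible by $z$, the extension acts on the old system through the perturbation $e_0/z$.

**Trajectory.** Assume the claimed bound before time $t$. At those times, $|y^{(j)}_i|\le\min\{1,2M\omega_i\}$. The perturbation of $z$ therefore has norm at most $\delta M^C$. By (P1) and (P2),

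$$|z_i^4-\bar z_i^4|\le\delta M^C\omega_i.$$

Let $\Delta_j=\max_{i\le t}|y_i^{(j)}-\hat y_i^{(j)}|/\omega_i$. Sum the updates and use (4.1). The terms $e_j$, the damping by $\mu$, and the external perturbation each contribute at most $\delta M^C$. Hence

$$\Delta_j\le M^C\Big(\delta+\max_{1\le l<j}\Delta_l\Big).$$

Iterating over the $g$ gates gives $\Delta_j\le\sqrt\delta$. This closes the induction and proves (P1).

**Lipschitz bound.** Compare two perturbations $\theta,\theta'$. Define $\Delta_j$ in the same way for the two runs. Put $\Delta_0=\max_t|z_t-z'_t|$ and $\Delta=\max_{j\ge0}\Delta_j$. The same estimates give

$$\Delta_0\le\delta M^C\Delta,\qquad\Delta_j\le M^C\Big(\max_{l<j}\Delta_l+\delta\Delta+\delta\|\theta-\theta'\|\Big).$$

Thus $\Delta\le\sqrt\delta\,(\Delta+\|\theta-\theta'\|)$, which proves (P2). □

### A.3 Proof of Lemma 4.2

For (a), use one gate with $P_1=1/2$ and $M=1/\sigma$.

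For (b), let $F_l$ be the pulse of Lem. A.1 at $t_l$, for $1\le l\le m$. Fix a large absolute even integer $k_0$. Append the signals

$$Z^{(1)}_t=\sum_{i\le t}h_iF_{1,i-1},\qquad Z^{(l)}_t=\sum_{i\le t}h_i\big(Z^{(l-1)}_{i-1}\big)^{k_0}F_{l,i-1}.$$

The output is $Z=Z^{(m)}/2$. Each $Z^{(l)}$ is nondecreasing, with values in $[0,1]$.

By induction, $Z^{(l)}\ge1-k_0^l\sigma$ once an $h$-time of $\sigma$ has passed after $t_l$. Since $k_0^m\le\sigma^{-1/2}$, this gives property 2 for the circuit, with room to spare. Property 3 follows from the last assertion of Lem. A.1.

After rescaling its signals, the circuit has $g\le C\ell^{12}$ and $M=\sigma^{-C}$. Therefore

$$\log(1/\delta)\le C\ell^{17},\qquad\delta^{4g+1}\ge e^{-\ell^{30}},\qquad\mu\le\delta.$$

It remains to check property 1. The following argument applies first to the circuit, where it verifies the envelope hypothesis of Lem. A.2. It then applies to the realized system.

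For $t\le t_0$, we have $|Z^{(1)}_t|\le\min\{2\sigma,\sigma^{-C}\omega_t\}$. For large $k_0$, this implies $|Z_t^{(1)}|^{k_0}\le\omega_t/100$.

Each $Z^{(l)}$ enters later gates only through its $k_0$th power. Its remainder force is therefore divisible by $Z^{(l)}$, and

$$Z^{(l)}_t=(1-\eta_t\mu-\eta_t\theta_t)Z^{(l)}_{t-1}+\eta_tz_{t-1}^4F_{l,t-1}\big(Z^{(l-1)}_{t-1}\big)^{k_0}.$$

Here $\|\theta\|\le1/10$, $\sum_t\eta_tz_{t-1}^4|F_{l,t-1}|\le1.1$, and $|1-\eta_t\mu|\le\omega_t/\omega_{t-1}$. Consequently, for $b\ge1$, a bound $|Z^{(l-1)}_t|^{k_0}\le\alpha\omega_t^b$ up to time $t_0$ implies $|Z^{(l)}_t|\le2\alpha\omega_t^b$ there. Induction gives

$$2|Z^{(l)}_t|\le(\omega_t/25)^{2^{l-2}}\qquad(l\ge2,\ t\le t_0).$$

This proves property 1. Lem. A.2 supplies the port and transfers properties 2 and 3. A port remains a port when its capacity is lowered, so we may take the stated value. □

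## B AMPLIFIERS

### B.1 A piecewise linear link

Consider times $t_0<t_1$. Let $s$ be the sum of the steps strictly between them, and suppose $b=\eta_{t_1}\ge\tau$. An input coordinate satisfies $u_t\le\xi$ before $t_0$ and $u_{t_0}=\xi+D$, where $\xi\ge0$. We call $\xi$ its *threshold* and $D$ its *excess*. The output coordinate $v$ starts at zero. Choose $G>0$ with

$$G(2.2s+0.1\tau)\le D,\qquad\mu(\xi+D)\le G/20.\tag{B.1}$$

Let $v^*\le Gs$ be the result of applying $v\mapsto v+\eta(G-\mu v)$ to zero along these intermediate steps. Put $\varrho=G\tau/40$, and define the convex function

$$\Phi(u,v)=G\,\big[u-\xi-\varrho-\min\{v,v^*+\varrho\}\big]_+.$$

**Lemma B.1.** *Run GD on $\Phi+\frac\mu2(u^2+v^2)$ from time $t_0$, and put $\xi'=v^*+2\varrho$.*

*(a) Before $t_0$, the bracket is at most $-\varrho$.*

*(b) For $t_0\le t<t_1$, the bracket is at least $\varrho$, and $u_t\ge\xi+2\varrho$ and $0\le v_t\le v^*$. Thus $\nabla\Phi=(G,-G)$.*

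*(c) We have $\xi'\le D$ and $0.9Gb\le v_{t_1}-\xi'\le Gb$. Moreover, $\partial_v\Phi=0$ whenever $v>\xi'-\varrho$, for every $u$.*

*Proof.* Part (a) follows from $u\le\xi$ and $v=0$.

While the gradient is $(G,-G)$, the input falls by at most $1.05Gs$ and the output rises by at most $Gs$. The bracket is then at least $D-2.05Gs-\varrho\ge\varrho$. Induction gives (b).

The checkpoint raises $v$ by between $0.95Gb$ and $Gb$, and $2\varrho\le0.05Gb$. The rest of (c) follows from the definitions. □

Links can be chained, with $v$ and $\xi'$ as the next input and threshold. By (a), later links are inactive. By (b) and (c), earlier coordinates cannot affect the active pair, whatever they do. Each assertion holds with a margin of order $\varrho$.

### B.2 The common coupling

We now prove Lem. 4.3. Rescale time so that $2|I|=1$, and put $W=K^\ell$.

In both cases we use an input port $Z$ of capacity $\gamma_0\ge\gamma e^{-\ell^{30}}$, a number $B\ge e^{n/5}$, and new coordinates $u^{(1)},\dots,u^{(k)}$ of weight $w=\gamma'/\sigma$. For a convex polynomial $V_0$, we add

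$$wV_0(u)+\frac wB\big[C\,\mathsf{cvx}(Z,u^{(1)})-u^{(1)}Z^4\big].$$

The bracket is convex for large $C$. The output is $y=u^{(k)}$.

We have $w/B\le\sigma\gamma_0$ and $1/B\le\sigma$. As long as $|Z_t|,|u^{(1)}_t|\le\omega_t$, the bracket has two effects.

- It perturbs $Z$ by some $\theta^Z$ with $\|\theta^Z\|\le C\sigma$.
- It adds $\eta_tZ_{t-1}^4/B-\eta_t\theta^u_tu^{(1)}_{t-1}$ to the update of $u^{(1)}$, with $\|\theta^u\|\le C\sigma$.

For two runs, the differences satisfy

$$|\Delta\theta^Z_t|+|\Delta\theta^u_t|\le C\sigma\,\omega_{t-1}\big(|\Delta Z_{t-1}|+|\Delta u^{(1)}_{t-1}|\big).\tag{B.2}$$

An external perturbation at capacity $\gamma'$ acts on $y$ with norm at most $\sigma$. Below, these estimates are used inductively in time.

### B.3 A dying window

Put $\tau=\tau_{j+1}$. The cell of $I$ has at most $4W$ steps of size at least $\tau/4$. Therefore at least half of $[1/\tau,2/\tau]$ consists of values $\lambda$ with

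$$|1-\eta_t\lambda|\ge1/(100W)\quad\text{for every step of that cell}.\tag{B.3}$$

Choose such a $\lambda$ by Lem. 3.1(a). Let $B_0\ge e^n$ be the maximum of $|p_{i,t}(\lambda)|$ over indices $i\le t\le t_e$ of points of $I$.

Call a step *long* if $\eta_t\lambda>2$. Other factors have modulus at most one, and long factors have modulus at most $2W$. We may therefore choose a maximizing stretch that ends with a long step $t'$. It contains more than $2m$ long steps.

Apply Lem. 4.2(b) at the starting indices $t_0,\dots,t_m$ of its first $m+1$ long steps. With $t^*=t_m+1$, this gives a port $Z$ such that

$$|\bar Z_t-\tfrac12\mathbf 1_{t\ge t^*}|\le\sqrt\sigma,\qquad|p_{t^*,t'}(\lambda)|\ge B_0(2W)^{-m-1}.$$

Take $k=1$, $V_0=(\lambda-\mu)y^2/2$, and $B=8B_0$. Let $\theta$ be the total multiplicative perturbation of $y$. Then

$$y_t=\frac1B\sum_{i\le t}\eta_iZ_{i-1}^4\,p^\theta_{i,t},\qquad p^\theta_{i,t}=\prod_{i<l\le t}(1-\eta_l\lambda-\eta_l\theta_l).\tag{B.4}$$

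By (B.3) and $\|\theta\|\le C\sigma$, we have $|p^\theta_{i,t}|\le2B_0$ when $i$ indexes a point of $I$. For earlier $i$, Bernoulli's inequality gives $|p^\theta_{i,t}|\le2B_0(3/\omega_i)^{2W}$.

Property 1 of the switch cancels the last factor, because $2^{m-2}\ge2W$. Hence $|Z_{i-1}p^\theta_{i,t}|\le2B_0$ for all $i$. By (4.1), $|y_t|\le\omega_t/4$, which proves (P1).

By (B.3), omitting one factor from $p^\theta_{i,t}$ increases these bounds by at most $100W$. Differentiating (B.4) therefore gives

$$\max_t|\Delta y_t|\le\max_t|\Delta Z_t|+25W\|\Delta\theta\|.\tag{B.5}$$

Since $W\sigma$ is small, (B.2), (B.5), and (P2) for $Z$ imply (P2) for $y$.

For the ideal input $\frac12\mathbf 1_{t\ge t^*}$ and $\theta=0$, the sum (B.4) telescopes to $(1-p_{t^*,t})/(16\lambda B)$. Comparing through (B.5) gives

$$|\bar y_{t'}|\ge\frac{B_0(2W)^{-m-1}-1}{128\lambda B_0}-C\sqrt\sigma\ge e^{-C\ell^3}.$$

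Finally, $|\bar y_t-\bar y_{t-1}|\le CW\eta_t$. This gives the required duration. □

### B.4 A thin window

Here $\ell=2r_1$, so $W$ is a constant. The input $Z$ is the trigger itself.

**Step 1: the chain.** Take $\tau$ from Lem. 3.1(b). Let $t_0<t_1<\cdots$ index the steps of $I_1$ of size at least $\tau$. There are at most $W$ of them.

The sum $a_t=\sum_{i\le t}\eta_i\bar Z_{i-1}^4$ is nondecreasing and jumps by at least $\tau/81$ at $t_0$. Put $D_1=\tau/300$ and $\xi_1=a_{t_0-1}+D_1$. Chain the links of Lem. B.1 at $t_1,t_2,\dots$, with $\mu=0$ and equality in the first part of (B.1). The continued growth of $a_t$ only increases the first bracket.

Let $s^{(i)}$ be the step sum strictly between $t_{i-1}$ and $t_i$. Since $2.2x+0.1\le0.9e^x$, the excesses satisfy

$$D_{i+1}\ge D_i\,\frac{\eta_{t_i}}\tau\,e^{-s^{(i)}/\tau}.$$

Stop the chain at its largest excess $D_k$, and let $t'$ be its last checkpoint. Lem. 3.1(b) gives $D_k\ge D_1e^{n/4}/W\ge e^{n/5}$.

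Every link has $G\le CWD_k$. Put $B=C'WD_k$ with $C'$ large, and define

$$V_1(u)=B^{-2}\sum_i\Phi_i(Bu^{(i)},Bu^{(i+1)}).$$

During $I$, the forces of $V_1$ move each coordinate by at most $1/4$. From $t'$ onwards, the output is constant and at least $1/(C'W)$.

**Step 2: a polynomial approximation.** Convolve $V_1$ with a smooth bump whose radius is much smaller than all the scaled margins. The radius can be chosen in terms of $W$ alone. The resulting functions vanish on a fixed neighborhood of zero and form a bounded family in $C^5$ on every ball.

For each $\zeta>0$, there is a convex polynomial $V_0$, with degree and height bounded in terms of $W$ and $\zeta$, such that

$$V_0(0)=0,\quad\nabla V_0(0)=0,\quad\|\nabla^2(V_0-V_1)(u)\|\le\zeta\|u\|^2\ \text{ on }[-1,1]^k.$$

To obtain it, approximate $V_1$ in $C^4$ on the ball of radius $2\sqrt k$, and subtract the cubic Taylor polynomial at zero. Adding a small multiple of $\|u\|^4$ restores convexity on this ball. Adding $(\|u\|/(1.5\sqrt k))^{2b}$ for large $b$ restores it outside, with an arbitrarily small change on the cube. Compactness in $C^4$ makes the degree and height uniform.

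**Step 3: the trajectory.** As long as $\|u_t\|_\infty\le\omega_t$, the approximation and the damping move each coordinate by at most $C_W(\zeta+\mu)\omega_t$. Here $C_W$ depends only on $W$. Choose $\zeta$ small and then $\kappa$ large, so that this is far below every scaled margin.

Until the first checkpoint, the perturbations in Appx. B.2 change $Bu^{(1)}$ by at most $C\sigma$. They change $By$ by at most $CW\sigma D_k$. The relevant margins are at least $W^{-C}$ and $W^{-C}D_k$, respectively.

Induction in time thus preserves every assertion of Lem. B.1, with smaller margins. All links are inactive before $I$, so $\|u_t\|_\infty\le\omega_t$ is preserved as well. This proves (P1) and the required lower bound on $\bar y$.

**Step 4: the Lipschitz bound.** At each time, all perturbed runs place the last link in the same one of the three regimes of Lem. B.1. Hence $V_1$ exerts the same force on $y$ in all runs. Its other forces do not depend on the value of $y$ within that regime.

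The output therefore interacts with the other coordinates only through $V_0-V_1$. For two runs, put $\Delta=\max_t|\Delta y_t|/\omega_t$. Apply Grönwall's inequality with the summable weights $\eta_t\omega_{t-1}$, using (B.2) and (P2) for $Z$. It bounds the differences of the other new coordinates by $C_W\zeta\Delta\,\omega_t$. Consequently,

$$\Delta\le(C_W\zeta+\mu+\sigma)\Delta+\sigma\|\theta-\theta'\|.$$

For small $\zeta$, this proves (P2) and completes Lem. 4.3. □

## C THE INITIAL TRIGGER

*Proof of Lem. 4.1.* Suppose first that $|p_{0,t}(\lambda)|\ge(\kappa\lambda)^{E+2}$ for some $t$ and some $\lambda\in[1/\tau_0,2/\tau_{2H}]$. Put $\Theta=\kappa\lambda$, and let $t_e$ maximize $|p_{0,t}(\lambda)|$. Take one coordinate, with total curvature $\lambda$, weight $\Theta^E$, and initial value $1/p_{0,t_e}(\lambda)$. This system escapes, which is alternative (a).

Assume from now on that no such pair exists.

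**Step 1: an early rich window.** For the whole schedule, $\Lambda(\tau_0)\ge\log(\kappa^\varepsilon/4)$. Lem. 2.1(c) and $|p_{0,N}|\le1$ show that $\nu(\tau_0)\ge\Lambda(\tau_0)/C_0$, which tends to infinity.

Take the shortest prefix with $\nu(\tau_0)\ge16(E+2)$. Write $\nu_j,\Lambda_j$ for its values at $\tau_j$, and put $\Lambda^*=8(E+2)H\log K$. Our assumption and Lem. 2.1(c) give

$$\Lambda_j\le C_0\nu_j+\Lambda^*/2\qquad(j\le2H).\tag{C.1}$$

By Lem. 2.1(b), there is a first $j\le H$ with $\Lambda_j\ge\Lambda^*$. Minimality gives $\nu_j\le2K\Lambda^*$.

From level $j$ to level $2H$, (C.1) implies $\nu_{j'}\ge\Lambda_{j'}/(2C_0)$. Lem. 2.1(b) then gives $\Lambda_{j'+1}\ge4\Lambda_{j'}$, because $K$ is large. Hence

$$\nu_{j+r_*}\ge4^{r_*}\nu_j/(4KC_0).$$

By (3.1), some level-$j$ cell meeting the prefix is an $r_*$-rich window $I$. All steps up to the end of $I$ have $\nu(|I|)\le\nu^*:=2K\Lambda^*+1$.

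**Step 2: imitating a negative eigenvalue.** Put $\tau=|I|$ and $g_t=p_{0,t}(-1/\tau)$. Then $g_t/g_{t^-}$ equals $\omega_t$ before $I$ and lies in $[1,e]$ on $I$. For complex $u$ and indices up to the end of $I$,

$$|p_{i,t}(u/\tau)|\le e^{|u|\nu^*}g_t/g_i.\tag{C.2}$$

Let $k=\lceil20\nu^*\rceil$ and $u_l=1+l/k$ for $0\le l\le k$. Let $c_l$ be the Lagrange basis polynomials for these nodes, evaluated at $-1$. Then $\sum_l|c_l|\le(6e)^k$. Hermite's remainder formula on the circle $|u|=11$ gives

$$\Big|\sum_lc_l\,p_{0,t}(u_l/\tau)-g_t\Big|\le1.1\cdot3^{-k-1}e^{11\nu^*}g_t\le g_t/100.$$

Take the diagonal quadratic with total curvatures $u_l/\tau$, started at $x_0=\alpha(c_l)_l$. Rotate the coordinates so that one of them is

$$z=\frac{\sum_lx^{(l)}}{2.8\,\alpha\,g_{t^-}}.$$

Then $|\bar z_t|\le0.99\,\omega_t$, and $\bar z_t\ge1/3$ on $I$. By (C.2), $\|x_t\|\le\alpha e^{C\nu^*}g_t$.

Give the other coordinates weight $\kappa^{-4\varepsilon}$. Choose $\alpha$ so that $6\alpha e^{C\nu^*}g_{t^-}=\kappa^{-2\varepsilon}$. Let the capacity be $e^{-C'\nu^*}$ times the weight of $z$, with $C'$ large.

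A perturbation changes the Hessian at step $t$ by a matrix of norm $e^{-C'\nu^*}|\theta_t|$. Variation of constants and (C.2) give

$$\|x_t(\theta)-x_t(\theta')\|\le\alpha e^{-C'\nu^*/2}g_t\,\|\theta-\theta'\|.$$

This proves (P1) and (P2). All weights and the capacity are at least $\kappa^{-4\varepsilon}e^{-C\nu^*}$, and all forces have height at most $e^{C\nu^*}/\tau$. Since $\nu^*\le C(E+2)H$, alternative (b) follows. □

## D COMPLETING THE LOWER BOUND

### D.1 Checkpoints that preserve amplitude

There is an absolute $q\in(1/2,3/4)$ such that

$$(1-a^q)(1+3a)^q\le(1-a)^q\qquad(0\le a\le1).\tag{D.1}$$

For $q=1/2$ and $a=r^2\in(0,1)$, strict inequality is equivalent to $3r(1-r)<2$. Uniformly for $q\in[1/2,3/4]$, the ratio of the two sides is at most $(1-a^{3/4})(1+O(a))$ near zero, and it tends to zero near one. Compactness therefore extends (D.1) to some $q>1/2$.

**Lemma D.1.** *Let $g_0,b_1,g_1,\dots,b_k,g_k$ be positive numbers with $\sum_ig_i^q\le Y^q/2$. One can select terms $b_{i_1},\dots,b_{i_r}$ with the following property. Let $h_1,\dots,h_{r+1}$ be the sums of the unselected terms before, between, and after them. Put*

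$$a_1=1,\qquad a_{l+1}=\min\{1,\ a_lb_{i_l}/(3h_l)\}.$$

*Then $h_l\le Ya_l$ for all $l\le r+1$.*

*Proof.* Scan the sequence while maintaining a set of pairs $(a,h)$, initially $\{(1,0)\}$. Define

$$F(y)=\max\Big\{0,\max_{(a,h)}(ay-h)\Big\},\qquad\Psi=\int_0^Yqy^{q-1}F'(y)^q\,dy.$$

Initially $\Psi=Y^q$. Let $y_0=\min h/a$. Since $F'$ is nondecreasing, Chebyshev's integral inequality and Jensen's inequality give

$$\int_{y_0}^{y_1}qy^{q-1}F'(y)^q\,dy\le(y_1^q-y_0^q)\Big(\frac{F(y_1)}{y_1-y_0}\Big)^q.\tag{D.2}$$

*At a term $g_i$,* add $g_i$ to every $h$. This replaces $F$ by $(F-g_i)_+$. By (D.2), it lowers $\Psi$ by at most $g_i^q$.

*At a term $b_i$,* compute $a'=\min\{1,b_i/(3y_0)\}$. Add $b_i$ to every $h$, and insert $(a',0)$. Its parent is a pair attaining $y_0$. The new function is $\max\{F-b_i,a'y\}$.

If $a'=1$, then $\Psi$ returns to its maximum $Y^q$. Otherwise, let $y_1$ be the largest $y\le Y$ with $F(y)-b_i\le a'y$. Slopes beyond $y_1$ are unchanged. By (D.2) and (D.1), applied at $y_0/y_1$, the old contribution of $[0,y_1]$ is at most $(a'y_1)^q$. This is its new contribution.

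Thus $\Psi>0$ throughout, and hence $y_0<Y$. At the end, take a pair attaining $y_0$ and follow its parents. □

### D.2 Proof of Proposition 2.3

Fix an absolute $c_1\ge22$ with $c_1(q-1/2)\ge16$. Put $\Xi=\Theta^{c_1}$ and $E=6c_1+42$. We repeatedly use Lem. 2.1(a) with $N\le\sqrt\kappa\,\Theta$.

**Step 1: a record jump.** Let $z$ be the coordinate in (E3), with weight $w$. After a change of sign, assume $z_{t_e}>0$. The running maximum of $0,z_0,z_1,\dots$ increases by at least $1/(2\Theta)$ between times $0$ and $t_e$. Each step changes $z$ by at most $2\eta_t\Theta/\kappa$.

Steps smaller than $\kappa\Theta^{-8}$ contribute at most $12\Theta^{-2}$ in total. There are at most $6\Theta^5$ other steps. Hence some step $t_0\le t_e$ raises the running maximum by at least $\Theta^{-7}$.

**Step 2: the first link.** Let $t_1$ be the next step of size at least $\tau=\kappa\Theta^{-22}$. The intermediate steps sum to at most $6\kappa\Theta^{-10}$. During them, the forces of the system and the damping move each normalized coordinate by less than $\Theta^{-7}/2$.

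If there is no such $t_1$, the physical coordinate $\sqrt w\,z$ stays above $\Xi$ until time $N$. In that case we go directly to Step 4.

Otherwise, attach a link to $u=\sqrt w\,z$. Take the previous running maximum of $u$ as its threshold, and put

$$D=\tfrac12\sqrt w\,\Theta^{-7},\qquad G=D\Theta^{10}/(14\kappa).$$

The other half of the jump absorbs the system's own motion, including the damping of $u$. Also $\mu v\le G/20$. The proof of Lem. B.1 therefore applies. The output has excess $\Gamma_1\ge D\Theta^{-13}\ge\Xi^3$ and threshold at most $\Theta^{13}\Gamma_1$.

**Step 3: reaching the last iterate.** Put $\tau_*=\kappa/\Xi$ and $Y=\kappa\Theta^{-14}$. Let the $b_i$ be the steps after $t_1$ of size at least $\tau_*$. Let each $g_i$ be $\tau_*$ plus the sum of the corresponding run of smaller steps. Then

$$\sum_ig_i^q\le\tau_*^{q-1}\sum_ig_i\le7\Theta\kappa^q\Xi^{1/2-q}\le Y^q/2.$$

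Select checkpoints by Lem. D.1 and chain links at them, using $\tau_*$ in Lem. B.1. Write the excess entering link $l$ as $\Gamma_la_l$, and choose

$$G_l=\frac{\Gamma_la_l}{2.2\,h_l}\ge\frac{\Gamma_l}{2.2\,Y}.$$

We verify (B.1) inductively. Its first part holds because $h_l$ exceeds the actual step sum by at least $\tau_*$. Lem. B.1(c) gives $\Gamma_{l+1}\ge\Gamma_l$ and keeps the threshold of link $l$ below $\Theta^{13}\Gamma_l$. The second part of (B.1) follows from the choice of $Y$.

After the last link, damping removes less than half the excess. Since $a_{r+1}\ge\tau_*/Y$, the last coordinate at time $N$ is at least $\Gamma_1\tau_*/(2Y)\ge\Xi$.

Every link has margin $\varrho\ge\Xi$ and satisfies $G/\varrho\le40/\tau_*$. Moreover,

$$\prod_t(1+\eta_t/\tau_*)\le e^{4\Xi}.\tag{D.3}$$

Since successive links satisfy $G_{l+1}\le G_lb_{i_l}/\tau_*$, every $G$ is at most $e^{5\Xi}$.

**Step 4: an analytic objective.** Let $\varphi$ be the standard Gaussian density, and let $X$ have that density. Orthogonality of Hermite polynomials gives

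$$\|D^j(g*\varphi)(x)\|\le\sqrt{j!}\,\big(\mathbb E\,g(x+X)^2\big)^{1/2}.\tag{D.4}$$

Convolve each link with a Gaussian of standard deviation $\varrho/\Xi\ge1$. It remains convex. By (D.4), applied to its first derivatives, its $j$th derivative has norm at most $\kappa^{-1/2}\sqrt{j!}$ for $j\ge2$. Links of the same parity use disjoint coordinates, so their sum obeys twice this bound.

Write $\hat U$ for $U$ in physical coordinates. By (E1), its height is at most $\kappa^{-3/4}$ when $\varepsilon$ is small in terms of $A,d$. Put $R=\kappa^{1/(4d)}$. For small $\varepsilon$, the radius $R$ exceeds $\Xi$, the dimension of the system, and the norms of its controlled iterates by a power of $\kappa$. On the system's coordinates, define

$$\chi=\mathbf 1_{\|x\|\le3R}*\varphi,\qquad S=\tfrac1{20}(\|x\|-R)_+^2*\varphi.$$

Gaussian tails, (D.4), and Leibniz's rule give the following bounds.

- Everywhere, $\|D^j(\chi\hat U)\|\le C_d\,2^j\sqrt{j!}\,\kappa^{-1/2}$, where $C_d$ depends only on $d$.
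- On $\|x\|\le2R$, the first two derivatives of $\chi\hat U-\hat U$ have norm at most $e^{-cR^2}$.
- We have $0\preceq\nabla^2S\preceq I/10$ everywhere, and $\nabla^2S\succeq I/40$ on $\|x\|\ge2R$.
- We have $\|D^jS\|\le\sqrt{(j-2)!}/10$ for $j\ge2$, and $\|\nabla S\|\le e^{-cR^2}$ on $\|x\|\le R/2$.

Hence $\chi\hat U+S+e^{-cR^2}\|x\|^2$ is convex. Let $f$ be the sum of this function, the smoothed links, and $\frac\mu2\|x\|^2$ over all coordinates. The bounds above give $f\in\mathcal A_\kappa$.

**Step 5: comparing trajectories.** Call a coordinate *live* until the checkpoint of the link that uses it as an input. All coordinates of the system are live before $t_1$, and the last output is always live. If there are no links, all coordinates are always live.

By Lem. B.1, the unsmoothed dynamics of the live coordinates do not depend on the others. Near the constructed trajectory, their forces are $1/\tau_*$-Lipschitz in the supremum norm. Here we use normalized coordinates for the system and physical coordinates for the links.

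Each relevant partial derivative of a link is constant within distance $\varrho/2$ of that trajectory. For a finished link, this holds for every value of its input. Gaussian tails therefore show that Step 4 changes every live force by at most $e^{-c\Xi^2}$, as long as the live coordinates remain within distance $1/4$ of their constructed values.

By (D.3) and induction in time, their total error is at most $e^{C\Xi-c\Xi^2}$. This closes the induction. Thus GD on $f$ ends with $\|x_N\|\ge\Xi/2$.

The same estimates give $\|\nabla f(0)\|\le e^{-c\Xi^2}$, and hence $\|x^\star\|\le\kappa e^{-c\Xi^2}$. With (E2), we obtain

$$\|x_0-x^\star\|\le\kappa^{-\varepsilon},\qquad\|x_N-x^\star\|\ge\Theta\ge\kappa^\varepsilon,$$

and

$$f(x_0)-f_\star\le\frac{2\Theta}\kappa\le\frac{\Theta^2}{2\kappa}\le f(x_N)-f_\star.$$

This is (1.2). □
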